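# A Short Global Convergence Proof for El-Alem's Trust-Region Algorithm with a Non-Monotonic Penalty Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** El-Alem's trust-region algorithm for equality constrained optimization uses Fletcher's merit function with a penalty parameter that may decrease. We give a short, self-contained proof of its global convergence theorem: for every positive tolerance, the first-order stopping test is met after finitely many trial steps. The algorithm and the hypotheses are unchanged. The functions and their first two derivatives are bounded on a convex set containing the trial points, the constraint gradients are uniformly independent there, and the model Hessians are bounded.

One inequality supplies both the upper bound on the penalty parameter and the lower bound on the predicted reduction. Nearly feasible iterates need no separate treatment, and feasibility is not proved first. Under the same hypotheses we also show that, in an infinite run with tolerance zero, the constraint violation tends to zero. Local rates of convergence are not considered.

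**Key Words:** Equality Constraints, Trust Region, Global Convergence, Non-Monotonic Penalty Parameter, Fletcher's Penalty Function.

**AMS subject classifications.** 65K05, 90C30, 90C55.

## 1. Introduction

The problem considered here is

$$(\mathrm{EQ})\qquad \text{minimize } f(x)\quad\text{subject to } h(x)=0,$$

with $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$. Let $\nabla h(x)$ be the $n\times m$ matrix of constraint gradients. When it has rank $m$, we write $\nabla h=YR$, where $[\,Y\ \ Z\,]$ is orthogonal and $R$ is nonsingular and upper triangular. The Lagrangian is $l(x,\lambda)=f(x)+\lambda^Th(x)$. The least-squares multiplier $\lambda(x)$ satisfies

$$\lambda(x)=-(\nabla h^T\nabla h)^{-1}\nabla h^T\nabla f,\qquad \nabla_x l(x,\lambda(x))=ZZ^T\nabla f. \tag{1.1}$$

The stationary points of (EQ) are therefore the zeros of

$$\psi(x)=\|Z(x)^T\nabla f(x)\|+\|h(x)\|.$$

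Norms are Euclidean. A subscript $k$ on a function indicates its value at the iterate $x_k$.

El-Alem (1995)[5] introduced a trust-region algorithm for (EQ) in which the penalty parameter need not be monotone. His main theorem says that, under the assumptions of Section 4 below, the algorithm reaches a point with $\psi_k<\varepsilon$ after finitely many trial steps, for any $\varepsilon>0$. This is Theorem 5.6 below, and our purpose is to prove it simply. No result of [5], and no other convergence theorem, is used. Statement numbers quoted from [5] refer to the revised technical report.

## 2. Earlier Convergence Theories

Powell and Yuan (1991)[11] analyzed a trust-region method with the same merit function and predicted reduction, but with a non-decreasing penalty parameter. Related theories were given by El-Alem (1991)[4] and, for more general steps and multipliers, by Dennis, El-Alem, and Maciel (1997)[3]. These proofs separate the iterations at which $\|h_k\|$ is below a small multiple of the trust-region radius from the remaining ones. Gomes, Maciel, and Martínez (1999)[7] studied a different non-monotonic rule.

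Byrd, Gilbert, and Nocedal (2000)[1] and Sun and Nocedal (2024)[12] work with a non-differentiable merit function. They proceed in stages, treating first feasibility, then the penalty parameter, and then optimality.

The proof in [5], which is the only one we know for the present algorithm, uses both the case distinction and the stages. It consists of fourteen lemmas and theorems, together with four propositions on the penalty sequence. Feasibility and optimality each have their own lower bound on the radius and their own argument by contradiction.

We make two changes. First, we bound the decrease in both models by expressions that are *linear* in the radius. The two bounds can then be added, and Young's inequality gives a single estimate, (5.2), valid at every trial step. This removes the case distinction and the stages. Second, we replace the classification of penalty updates in [5] by a direct argument that the penalty sequence either tends to infinity or becomes constant.

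The other ingredients are known. The plan of assuming non-termination, freezing the penalty parameter, and summing the reductions is that of [11], [4], and [5]. Comparison with a gradient step and the method of bounding the radius are classical; see Conn, Gould, and Toint (2000)[2]. Dominating cross terms by a large penalty is usual for Fletcher's function; see, for example, Goyens, Eftekhari, and Boumal (2022)[8]. A penalty value that appears only in the analysis, like our $\mu$, is used for other algorithms by Facchinei, Kungurtsev, Lampariello, and Scutari (2017)[6] and by Gratton and Toint (2025)[9].

Sections 3 and 4 state the algorithm and the assumptions. Section 5 contains the whole proof of the main theorem. Section 6 treats tolerance zero and more general steps, and Section 7 concludes.

## 3. The Trust-Region Algorithm

This section restates the algorithm of [5]. Its fixed parameters are an integer $N\ge1$ and constants

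$$0<\tau\le1,\qquad 0<a_1\le a_2<\frac1{\sqrt{1+\tau^2}}<a_3,\qquad 0<\eta_1<\eta_2<1,\qquad \rho>0,\qquad \Delta_*>0.$$

An iteration may involve several trials. Within iteration $k$, the symbols $s_k$, $\Delta_k$, $r_k$, and the quantities built from them refer to the current trial. As terms of a sequence indexed by $k$, they refer to the accepted trial.

### 3.1. Computing the Trial Steps

Let $B_k$ be the Hessian of the Lagrangian or a symmetric approximation to it.

**Scheme 3.1. The trial step**

1. Put $u_k=-R_k^{-T}h_k$ and $\alpha_k=\min\{1,\tau\Delta_k/\|u_k\|\}$, with $\alpha_k=1$ if $u_k=0$. The normal component is $s_k^n=\alpha_kY_ku_k$.
2. Put $p_k=Z_k^T(\nabla f_k+B_ks_k^n)$. Let $v_k$ minimize $q_k(v)=p_k^Tv+\frac12v^TZ_k^TB_kZ_kv$ over $\|v\|\le\Delta_k$.
3. Put $s_k=s_k^n+Z_kv_k$.

The two components are orthogonal, so

$$\|v_k\|\le\|s_k\|\le\sqrt{1+\tau^2}\,\Delta_k\le\sqrt2\,\Delta_k. \tag{3.1}$$

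### 3.2. Testing the Step and Updating the Radius

The merit function is Fletcher's function

$$\Phi(x;r)=f(x)+\lambda(x)^Th(x)+r\|h(x)\|^2.$$

Write $\lambda_k^+=\lambda(x_k+s_k)$ and $\nabla l_k=\nabla_xl(x_k,\lambda_k)$, and define

$$\begin{aligned}
Tpred_k&=-q_k(v_k),\\
Npred_k&=\|h_k\|^2-\|h_k+\nabla h_k^Ts_k\|^2,\\
Lpred_k&=-\nabla l_k^Ts_k-\tfrac12s_k^TB_kZ_kv_k-(\lambda_k^+-\lambda_k)^T\big(h_k+\tfrac12\nabla h_k^Ts_k\big).
\end{aligned}$$

None of these formulas involves the penalty parameter $r_k$. The predicted and actual reductions are

$$Pred_k=Lpred_k+r_kNpred_k,\qquad Ared_k=\Phi(x_k;r_k)-\Phi(x_k+s_k;r_k).$$

**Scheme 3.2. Acceptance and the radius**

1. If $Ared_k/Pred_k<\eta_1$, discard $s_k$ and $r_k$. Replace $\Delta_k$ by a number in $[a_1\|s_k\|,a_2\|s_k\|]$ and make a new trial.
2. If $\eta_1\le Ared_k/Pred_k<\eta_2$, accept $x_{k+1}=x_k+s_k$ and put $\Delta_{k+1}=\min\{\Delta_k,a_3\|s_k\|\}$.
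3. Otherwise, accept $x_{k+1}=x_k+s_k$ and put $\Delta_{k+1}=\min\{\Delta_*,\max\{\Delta_k,a_3\|s_k\|\}\}$.

### 3.3. Updating the Penalty Parameter

Start with $r_0=r_{-1}=\dots=r_{1-N}=1$. The extreme values among the last $N$ accepted parameters are

$$\underline\rho_{k-1}=\min\{r_{k-1},\dots,r_{k-N}\},\qquad \overline\rho_{k-1}=\max\{r_{k-1},\dots,r_{k-N}\}.$$

**Scheme 3.3. The penalty parameter**

Put $\rho_{k-1}=\min\{\underline\rho_{k-1}+\rho,\ \overline\rho_{k-1}\}$ and

$$r_k=\begin{cases}\rho_{k-1}&\text{if } 2Lpred_k+\rho_{k-1}Npred_k\ge0,\\[2pt] \rho-2Lpred_k/Npred_k&\text{otherwise.}\end{cases} \tag{3.2}$$

This is Scheme 3.4 of [5], with its test written in terms of $Lpred_k$.

### 3.4. Statement of the Algorithm

Choose $x_1$, a radius $\Delta_1\in(0,\Delta_*]$, and a tolerance $\varepsilon>0$. For $k=1,2,\dots$, stop if $\psi_k<\varepsilon$. Otherwise choose $B_k$ and repeat Schemes 3.1, 3.3, and 3.2, in that order, until a step is accepted. No radius ever exceeds $\Delta_*$.

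## 4. The Global Assumptions

The hypotheses are those of [5].

1. A convex set $\Omega$ contains all iterates $x_k$ and all trial points $x_k+s_k$.
2. The functions $f$ and $h$ are twice continuously differentiable on $\Omega$.
3. The matrix $\nabla h$ has rank $m$ throughout $\Omega$.
4. The quantities $f$, $h$, $\nabla f$, $\nabla h$, $\nabla^2f$, $\nabla^2h_1,\dots,\nabla^2h_m$, and $R^{-1}$ are bounded on $\Omega$.
5. The matrices $B_k$ are bounded.

The matrix $G=(\nabla h^T\nabla h)^{-1}=R^{-1}R^{-T}$ is then bounded. So are its partial derivatives, since $\partial G=-G\,\partial(\nabla h^T\nabla h)\,G$. By (1.1), the product rule, and the convexity of $\Omega$, the functions

$$\lambda,\qquad f+\lambda^Th,\qquad \psi=\|\nabla f+\nabla h\,\lambda\|+\|h\|$$

are bounded and Lipschitz continuous on $\Omega$. In particular, $\Phi(\cdot\,;r)$ is bounded on $\Omega$ for each fixed $r$.

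These assumptions are in force from now on. The positive constants $\kappa,C_1,C_2,\dots$, and those implied by $O(\cdot)$, depend only on the bounds above and the fixed parameters. They do not depend on the trial, the penalty parameter, or $\varepsilon$.

## 5. Global Convergence Analysis

Section 5.1 gives estimates for a single trial step. Section 5.2 applies them to the penalty parameter, and Section 5.3 proves the theorem.

### 5.1. Decrease in the Model

We begin with lower bounds that are linear in the radius.

**LEMMA 5.1.** *There is a constant $\kappa>0$ such that every trial satisfies*

$$\|s_k^n\|=O(\|h_k\|),\qquad Npred_k\ge\kappa\Delta_k\|h_k\|^2,\qquad Tpred_k\ge\kappa\Delta_k\|p_k\|^2. \tag{5.1}$$

*Proof.* We have $\|s_k^n\|\le\|u_k\|\le\|R_k^{-1}\|\,\|h_k\|$. This gives the first claim. It also shows that there is a common upper bound $M$ for $\|u_k\|$, $\|p_k\|$, $\Delta_*$, and $\Delta_*\|B_k\|$.

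Hence $\alpha_k\ge\tau\Delta_k/M$. Since $h_k+\nabla h_k^Ts_k=(1-\alpha_k)h_k$,

$$Npred_k=\alpha_k(2-\alpha_k)\|h_k\|^2\ge\frac{\tau\Delta_k}{M}\|h_k\|^2.$$

The vector $-(\Delta_k/M)p_k$ is feasible for the tangential subproblem, so

$$Tpred_k\ge\frac{\Delta_k}{M}\Big(1-\frac{\Delta_k\|B_k\|}{2M}\Big)\|p_k\|^2\ge\frac{\Delta_k}{2M}\|p_k\|^2.$$

Take $\kappa=\tau/(2M)$. □

The next estimate is the center of the proof. It holds whatever the relative sizes of $\|h_k\|$ and $\Delta_k$.

**LEMMA 5.2.** *There is a constant $C_1$ with the following property. Let $\varepsilon>0$ and $\mu=C_1^2/(2\kappa^2\varepsilon^2)$. Then every trial made at a point with $\psi_k\ge\varepsilon$ satisfies*

$$Lpred_k+\mu\,Npred_k\ge\tfrac12\kappa\varepsilon^2\Delta_k. \tag{5.2}$$

*Proof.* By (1.1), $\nabla l_k^Ts_k=(Z_k^T\nabla f_k)^Tv_k$. Therefore

$$Lpred_k=Tpred_k+\tfrac12(s_k^n)^TB_kZ_kv_k-(\lambda_k^+-\lambda_k)^T\big(h_k+\tfrac12\nabla h_k^Ts_k\big).$$

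The vector $h_k+\frac12\nabla h_k^Ts_k$ is the midpoint of $h_k$ and $h_k+\nabla h_k^Ts_k$. Its norm is at most $\|h_k\|$, because $Npred_k\ge0$. By (3.1), (5.1), and the Lipschitz continuity of $\lambda$, the last two terms above are thus $O(\Delta_k\|h_k\|)$.

Also $\|p_k\|=\psi_k+O(\|h_k\|)$. Since $p_k$ and $\psi_k$ are bounded, this gives $\|p_k\|^2=\psi_k^2+O(\|h_k\|)$. The bound on $Tpred_k$ in (5.1) now yields a constant $C_1$ such that

$$Lpred_k\ge\Delta_k\big(\kappa\psi_k^2-C_1\|h_k\|\big).$$

By Young's inequality, $C_1\|h_k\|\le\frac12\kappa\varepsilon^2+\mu\kappa\|h_k\|^2$. Consequently

$$Lpred_k\ge\tfrac12\kappa\varepsilon^2\Delta_k-\mu\kappa\Delta_k\|h_k\|^2\ge\tfrac12\kappa\varepsilon^2\Delta_k-\mu\,Npred_k.\qquad\square$$

We also need the usual bound on the error of the model.

**LEMMA 5.3.** *There is a constant $C_2$ such that $|Ared_k-Pred_k|\le C_2r_k\|s_k\|^2$ for every trial with $r_k\ge1$.*

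*Proof.* With $h_k^+=h(x_k+s_k)$, the definitions give

$$\begin{aligned}
Ared_k-Pred_k={}&\big[l(x_k,\lambda_k)+\nabla l_k^Ts_k-l(x_k+s_k,\lambda_k)\big]+\tfrac12s_k^TB_kZ_kv_k\\
&-(\lambda_k^+-\lambda_k)^T\big(h_k^+-h_k-\tfrac12\nabla h_k^Ts_k\big)\\
&+r_k\big[\|h_k+\nabla h_k^Ts_k\|^2-\|h_k^+\|^2\big].
\end{aligned}$$

The first term is $O(\|s_k\|^2)$ by Taylor's theorem. The second and third are each a product of two factors of size $O(\|s_k\|)$. In the last bracket the two vectors are bounded and differ by $O(\|s_k\|^2)$, so the bracket is $O(\|s_k\|^2)$. □

### 5.2. The Behavior of the Penalty Parameter

Inequality (5.2) is now used twice: to bound $r_k$ from above, and to bound $Pred_k$ from below.

**LEMMA 5.4.** *Consider a trial with $\psi_k\ge\varepsilon>0$, and let $\mu$ be as in Lemma 5.2. Then (3.2) is well defined, $r_k\ge1$, and*

$$r_k=\rho_{k-1}\qquad\text{or}\qquad\rho_{k-1}+\rho<r_k<2\mu+\rho. \tag{5.3}$$

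*Moreover,*

$$Pred_k\ge\tfrac12r_kNpred_k\qquad\text{and}\qquad Pred_k\ge c(\varepsilon)\Delta_k,\quad\text{where } c(\varepsilon)=\frac{\kappa\varepsilon^2}{2(1+2\mu)}. \tag{5.4}$$

*Proof.* If the second line of (3.2) applies, its condition and (5.2) give

$$\rho_{k-1}Npred_k<-2Lpred_k<2\mu\,Npred_k.$$

So $Npred_k$ is nonzero, and hence positive. Dividing by it proves (5.3). In either case $r_k\ge\rho_{k-1}\ge\underline\rho_{k-1}$, so $r_k\ge1$ by induction on $k$.

Both lines of (3.2) ensure $2Lpred_k+r_kNpred_k\ge0$, which is the first inequality of (5.4). Thus $Npred_k\le2Pred_k$. Since also $Lpred_k\le Pred_k$, inequality (5.2) gives

$$\tfrac12\kappa\varepsilon^2\Delta_k\le Lpred_k+\mu\,Npred_k\le(1+2\mu)Pred_k.\qquad\square$$

In particular, a positive radius gives $Pred_k>0$ and therefore $s_k\ne0$. So the ratio in Scheme 3.2 is defined, and the next radius is again positive.

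The following lemma is all that we need to handle the lack of monotonicity.

**LEMMA 5.5.** *If infinitely many steps are accepted, then either $r_k\to\infty$ or $r_k$ is constant for all large $k$.*

*Proof.* By (5.3) and the definition of $\rho_{k-1}$, every $k$ satisfies

$$r_k\ge\underline\rho_{k-1}+\rho\qquad\text{or}\qquad r_k=\overline\rho_{k-1}.$$

Hence $r_k\ge\underline\rho_{k-1}$, and so $\{\underline\rho_k\}$ is non-decreasing. If it is unbounded, then $r_k\to\infty$. Otherwise it increases to a finite limit $r_\star$, and there is a $k_0$ such that every $k\ge k_0$ satisfies

$$r_k>r_\star\qquad\text{or}\qquad r_k=\overline\rho_{k-1}\ge r_{k-1}.$$

If $r_j>r_\star$ for some $j\ge k_0$, these alternatives keep all later terms above $r_\star$. Then $\underline\rho_{j+N-1}>r_\star$, which is impossible.

Thus $r_k=\overline\rho_{k-1}$ for all $k\ge k_0$. For such $k$, the number $r_k$ is the largest of $r_k,\dots,r_{k-N+1}$, so $r_{k+1}=\overline\rho_k=r_k$. □

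### 5.3. The Main Global Result

We can now prove El-Alem's theorem.

**THEOREM 5.6.** *Under the global assumptions, for every $\varepsilon>0$ the algorithm makes only finitely many trials, accepted or rejected, and stops at a point with*

$$\|Z_k^T\nabla f_k\|+\|h_k\|<\varepsilon.$$

*Proof.* Trials are made only at points with $\psi_k\ge\varepsilon$. So Lemma 5.4 applies to all of them, with the same $\mu$ and the same $c=c(\varepsilon)$. Since $\rho_{k-1}\le\overline\rho_{k-1}$, induction in (5.3) shows that every trial has $r_k\le\bar r:=\max\{1,2\mu+\rho\}$.

Scheme 3.2 can reduce the radius only after a trial with $Ared_k<\eta_2Pred_k$. For such a trial, (3.1), (5.4), and Lemma 5.3 give

$$\frac{(1-\eta_2)c}{\sqrt2}\|s_k\|\le(1-\eta_2)Pred_k<Pred_k-Ared_k\le C_2\bar r\|s_k\|^2.$$

Hence $\|s_k\|>\sigma:=(1-\eta_2)c/(\sqrt2\,C_2\bar r)$. A reduced radius is at least $a_1\|s_k\|$, because $a_3>a_1$. Therefore every radius is at least $\delta:=\min\{\Delta_1,a_1\sigma\}$.

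Suppose there are infinitely many trials. By (3.1), each rejection multiplies the radius by at most $a_2\sqrt{1+\tau^2}<1$. Since the radius stays at least $\delta$, infinitely many steps must be accepted. By Lemma 5.5, the bounded sequence $\{r_k\}$ eventually equals a constant $r_\star$. For all large $k$,

$$\Phi(x_k;r_\star)-\Phi(x_{k+1};r_\star)\ge\eta_1Pred_k\ge\eta_1c\,\delta>0.$$

This is impossible, because $\Phi(\cdot\,;r_\star)$ is bounded on $\Omega$. □

## 6. Two Extensions

The proof of the main theorem is complete. This section draws two further conclusions from the same estimates.

### 6.1. The Algorithm with Tolerance Zero

Theorems 5.12 and 5.14 of [5] assert that $\|h_k\|\to0$ and $\liminf\|Z_k^T\nabla f_k\|=0$ if the test with a fixed $\varepsilon>0$ is never met. Theorem 5.6 contains both, since it excludes that event. The two limits also hold for a run that really is infinite, even when its penalty parameters are unbounded.

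**THEOREM 6.1.** *Replace the stopping test by $\psi_k=0$. Suppose that this test is never met and that the global assumptions hold. Then every iteration ends after finitely many trials, and*

$$\liminf_{k\to\infty}\psi_k=0,\qquad\lim_{k\to\infty}\|h_k\|=0.$$

*If $\{r_k\}$ is bounded, then $\psi_k\to0$.*

*Proof.* Suppose $x_k$ has been reached, and take any positive $\varepsilon\le\min_{j\le k}\psi_j$. By Theorem 5.6, finitely many trials lead to a later iterate with $\psi<\varepsilon$. So every iteration ends, and $\psi_j\to0$ along some infinite index set $J$. Lemma 5.5 leaves two possibilities.

Suppose first that $r_k$ is eventually constant. Summing the actual reductions gives $\sum_kPred_k<\infty$. Apply (5.4) with $\varepsilon=\psi_k$. Since

$$c(\psi_k)=\frac{\kappa^3\psi_k^4}{2(\kappa^2\psi_k^2+C_1^2)}$$

and $\psi$ is bounded, we obtain $\sum_k\psi_k^4\Delta_k<\infty$. By the convexity of $t^5$ on $[0,\infty)$ and the Lipschitz continuity of $\psi$,

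$$\psi_i^5-\psi_{i+1}^5\le5\psi_i^4(\psi_i-\psi_{i+1})\le C_3\psi_i^4\Delta_i.$$

Sum over $k\le i<j$ and let $j\to\infty$ in $J$. This gives $\psi_k^5\le C_3\sum_{i\ge k}\psi_i^4\Delta_i$, so $\psi_k\to0$.

Suppose now that $r_k\to\infty$, and put $\gamma=\min\{\eta_1\kappa/2,\,1/\Delta_*\}$. By (5.1), (5.4), and the Lipschitz continuity of $f+\lambda^Th$, each accepted step satisfies

$$\gamma r_k\Delta_k\|h_k\|^2\le Ared_k\le C_4\Delta_k+r_k\big(\|h_k\|^2-\|h_{k+1}\|^2\big).$$

Divide by $r_k$. Since $\gamma\Delta_k\le1$,

$$\|h_{k+1}\|^2\le(1-\gamma\Delta_k)\|h_k\|^2+\gamma\Delta_k\frac{C_4}{\gamma r_k}\le\max\Big\{\|h_k\|^2,\frac{C_4}{\gamma r_k}\Big\}.$$

By induction,

$$\sup_{k\ge j}\|h_k\|^2\le\max\Big\{\|h_j\|^2,\ \frac{C_4}{\gamma\inf_{k\ge j}r_k}\Big\}.$$

The right side tends to zero as $j\to\infty$ in $J$. Hence $\|h_k\|\to0$. □

The first case is a compact form of the classical passage from a lower limit to a limit in trust-region theory [2]. Division by the penalty parameter, as in the second case, is used in [1] and [12]. In [5], the limit $\|h_k\|\to0$ for a run without a stopping test is Theorem 6.7, which is stated under an additional second-order assumption.

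### 6.2. Other Trial Steps

The theory in [5] is also meant to cover steps that give a fraction of Cauchy decrease, and our proof covers them too. Fix $\beta\in(0,1]$. For a quadratic model, consider the largest decrease obtainable from the origin along the negative gradient, within distance $\beta\Delta_k$. We say that a step gives *a fraction of Cauchy decrease* if it achieves at least $\beta$ times this amount.

**COROLLARY 6.2.** *Replace Scheme 3.1 by any rule that produces $s_k=s_k^n+Z_kv_k$ with $s_k^n$ in the range of $Y_k$, $\|s_k^n\|\le\tau\Delta_k$, and $\|v_k\|\le\Delta_k$. Suppose that $s_k^n$ and $v_k$ give a fraction of Cauchy decrease for $\|h_k+\nabla h_k^Ts\|^2$ and $q_k(v)$, respectively. Then Theorems 5.6 and 6.1 remain true.*

*Proof.* The proofs use Scheme 3.1 only through the orthogonal decomposition of the step, (3.1), and (5.1). So it suffices to check (5.1). Since $Npred_k\ge0$, we have $\|\nabla h_k^Ts_k^n\|\le2\|h_k\|$. Hence

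$$\|s_k^n\|=\|R_k^{-T}\nabla h_k^Ts_k^n\|=O(\|h_k\|).$$

Both models therefore have a bounded gradient $d$ at the origin and a bounded Hessian $H$. Let $M$ bound $\|d\|$ and $\Delta_*\|H\|$. The step $-(\beta\Delta_k/M)d$ has length at most $\beta\Delta_k$. As in Lemma 5.1, it decreases the model by at least $\beta\Delta_k\|d\|^2/(2M)$.

For the tangential model, $d=p_k$. For the normal model, $\|d\|=2\|R_kh_k\|\ge2\|h_k\|/\|R_k^{-1}\|$. This proves (5.1) with a new $\kappa$. □

For example, the steps of Byrd and Omojokun (1989)[10] with $\tau<1$ qualify, with $\beta=\min\{\tau,\sqrt{1-\tau^2}\}$.

## 7. Concluding Remarks

Under its original assumptions, the global convergence of El-Alem's algorithm follows from inequality (5.2), a Taylor estimate, and the fact that a bounded penalty sequence becomes constant. A single lower bound on the radius shows both that each iteration ends and that the algorithm stops. The memory length $N$ enters only in Lemma 5.5 and affects none of the constants.

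The bound on the penalty parameter depends on $\varepsilon$, as it does in [5], and we do not claim that the parameter stays bounded when the tolerance is zero. The local rates of convergence in Section 6.3 of [5] are separate results. They require further hypotheses and have not been treated here.
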